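\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\bd{\mathop{\rm bd}}
\def\h{\hfill\square}
\def\ve{\varepsilon}
\def\ph{\varphi}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf THE EXACT THRESHOLD FOR CONVERGENCE OF THE D.C. ALGORITHM\\ IN A LOCATION PROBLEM INVOLVING SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent {\bf Abstract.} An, Nam and Yen proposed a d.c. algorithm for minimizing, over a closed convex set in $\R^n$, a signed sum of distances to $p\ge1$ attracting and $q\ge1$ repelling closed convex sets. Their convergence theorem says that cluster points are critical. We determine when it can be improved to convergence of the whole sequence, the subproblems being solved exactly. Bounded sequences of iterates converge for all data if and only if $n=1$, or $n=2$ and $p+q\le3$. Neither smoothness nor a Kurdyka--\L ojasiewicz inequality is needed for this. In every other case we construct an instance, with an objective function of class $C^\infty$ near a compact feasible set, on which the algorithm diverges from an open set of starting points for every value of its parameter. Four sets in the plane produce a segment of cluster points. One point and one smooth convex body in $\R^3$ produce a circle.}

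\medskip
\noindent{\bf Key words.} d.c. algorithm, Fermat--Torricelli problem, negative weights, distance function, convergence of iterates, counterexample.

\section{Introduction and Problem Formulation}

In the Fermat--Torricelli problem a facility is placed so as to minimize the sum of its distances to given points. Undesirable neighbors are modeled by negative weights \cite{CHJT}, and sites of non-negligible size by convex sets. An, Nam and Yen \cite{ANY} combined the two extensions in the problem
\begin{equation}\label{P}
\min\Big\{f(x):=\sum_{i=1}^p\alpha_i d(x;\Omega_i)-\sum_{j=1}^q\beta_j d(x;\Theta_j)\;\Big|\;x\in S\Big\}.
\end{equation}
Here $p,q\ge1$, the weights are positive, $d(\cdot;C)$ is the Euclidean distance to $C$, and $S$ and the \emph{targets} $\Omega_i,\Theta_j$ are nonempty closed convex subsets of $\R^n$. Their method is an instance of the d.c. algorithm (DCA) of Pham Dinh and Le Thi \cite{PL}. Given $\lambda>0$ and $x_0\in S$, it selects $w_j^k\in\partial d(x_k;\Theta_j)$ and puts
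\begin{equation}\label{DCA}
x_{k+1}:=\mathop{\rm argmin}_{x\in S}\Big\{\sum_{i=1}^p\alpha_i d(x;\Omega_i)-\sum_{j=1}^q\beta_j\la w_j^k,x\ra+\frac\lambda2\|x-x_k\|^2\Big\}.
\end{equation}
We call $\{x_k\}$ a \emph{DCA sequence}. In \cite{ANY} one takes $w_j^k=0$ when $x_k\in\Theta_j$; we allow any selection. By \cite[Theorem 5.3]{ANY}, the cluster points are critical if $S$ misses the sets $\Omega_i$ and, for instance, $S$ is bounded. As in that theorem, we assume that the subproblems are solved exactly.

\medskip
Convergence of the whole sequence has since been proved for general d.c. programs by Le Thi, Huynh and Pham Dinh \cite{LHP}, An and Nam \cite{AN}, and Niu \cite{Niu}. These results assume subanalytic data or the Kurdyka--\L ojasiewicz property, together with a Lipschitz gradient for one component. Arbitrary convex targets need not satisfy such assumptions. In the opposite direction, DCA can oscillate in the absence of strong convexity \cite[Example 2]{Niu}, and descent curves of the smooth ``Mexican hat'' function spiral toward a circle \cite{PdM,AMA}. Counterexamples for other methods appear in \cite{BP,Tao}. Those constructions choose the objective function to suit the purpose. In \eqref{P} there is much less freedom, since every distance function is affine along each normal ray of its target.

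\medskip
We show that this rigidity does force convergence in small cases, and we find exactly where it ceases to do so.

\begin{Theorem}\label{main}
Let $n,p,q\ge1$.\\[1ex]
{\rm (i)} If $n=1$, or if $n=2$ and $p+q\le3$, then every bounded DCA sequence for \eqref{P} converges to a critical point.\\[1ex]
{\rm (ii)} In all other cases there is an instance of \eqref{P} in which $S$ and the targets are compact, $S$ misses every target, $f$ is $C^\infty$ near $S$, and the following holds for a nonempty open set $W\subset S$: for every $\lambda>0$ and every $x_0\in W$, the DCA sequence does not converge. For the same targets and $S=\R^n$, there is a bounded nonconvergent DCA sequence for every $\lambda>0$.
\end{Theorem}

In (i) the sets may be nonsmooth, unbounded, and may overlap. The instances in (ii) meet the assumptions of \cite[Theorem 5.3]{ANY}. The divergence is not confined to exceptional starting points. In our planar examples the algorithm converges only when it is started at a solution. Our example in $\R^3$ has the form $\|x\|-d(x;\Theta)$, an instance of the two-set problem studied in \cite[Section 4]{ANY}. It transplants the Mexican hat of \cite{PdM,AMA} to the support function of $\Theta$.

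\medskip
Section 2 collects descent properties of \eqref{DCA} and facts about distance functions. Section 3 proves part (i). The examples with four sets in the plane and two sets in space occupy Sections 4 and 5, and part (ii) is deduced at the end of Section 5.

\section{Preliminaries}

List the targets as $C_1,\dots,C_m$, where $m=p+q$, and write $d_i:=d(\cdot;C_i)$ and $f=\sum_ic_id_i$ with $c_i\ne0$. We denote by $P(x;C)$ the projection onto $C$, by $N(x;S)$ the normal cone, by $\bd C$ the boundary, and by $\B$ the closed unit ball. Subgradients of $d_i$ have norm at most $1$. Outside $C_i$ the function $d_i$ is differentiable, with the unit gradient $(x-P(x;C_i))/d_i(x)$. A point $z\in S$ is \emph{critical} if $0\in\sum_ic_i\partial d_i(z)+N(z;S)$.

\medskip
Put $s_k:=x_{k+1}-x_k$. Let $x_k^i:=x_{k+1}$ if $c_i>0$, and $x_k^i:=x_k$ if $c_i<0$. The optimality condition for \eqref{DCA} is
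\begin{equation}\label{step}
-\lambda s_k=\sum_ic_iu_i^k+\nu^k,\qquad u_i^k\in\partial d_i(x_k^i),\quad \nu^k\in N(x_{k+1};S).
\end{equation}
In particular, $s_k=0$ implies that $x_k$ is critical. We join the iterates by the polygonal path $\gamma(k+t):=x_k+ts_k$, $0\le t\le1$.

\begin{Lemma}\label{descent}{\rm (Descent along the whole path)} For $0\le a<b\le1$,
\begin{equation}\label{desc}
f(\gamma(k+b))-f(\gamma(k+a))\le-\lambda(b-a)\|s_k\|^2.
\end{equation}
If $\{x_k\}$ is bounded, then $s_k\to0$, the values $f(x_k)$ decrease to a limit $f^*$, and the set $K$ of cluster points is compact, connected, and consists of critical points at which $f=f^*$. If moreover $s_k\neq0$ for all $k$, then $f\circ\gamma$ is strictly decreasing and $\gamma$ never meets $K$.
\end{Lemma}
{\bf Proof.} Every difference quotient of the convex function $t\mapsto d_i(x_k+ts_k)$ on $[0,1]$ lies between $\la u,s_k\ra$ and $\la u',s_k\ra$, for any $u\in\partial d_i(x_k)$ and $u'\in\partial d_i(x_{k+1})$. Hence the left side of \eqref{desc} is at most $(b-a)\la\sum_ic_iu_i^k,s_k\ra$. Now use \eqref{step} and $\la\nu^k,s_k\ra\ge0$.

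For a bounded sequence this gives $\sum_k\|s_k\|^2<\infty$. Thus $K=\bigcap_t\overline{\gamma([t,\infty))}$, a decreasing intersection of compact connected sets. Criticality follows by passing to the limit in \eqref{step}. If no step vanishes, then $f>f^*$ on the path by \eqref{desc}. $\h$

\medskip
If $f$ is differentiable at an endpoint $x$ of the segment $[x_k,x_{k+1}]$, then \eqref{desc} yields
\begin{equation}\label{endpoint}
\lambda\|s_k\|\le\|\nabla f(x)\|.
\end{equation}
So a nonzero step never ends at a zero of $\nabla f$. The next lemma is a counterpart, for the iterates, of the majority theorem \cite[Proposition 3.8]{ANY}.

\begin{Lemma}\label{majority}
If \eqref{step} holds with $\nu^k=0$, and $|c_i|\ge\sum_{j\ne i}|c_j|$, then $c_id_i(x_{k+1})\le c_id_i(x_k)$.
\end{Lemma}
{\bf Proof.} This is obvious if $x_k^i\in C_i$. Otherwise $\|u_i^k\|=1$, and convexity gives
$$\lambda c_i\big(d_i(x_{k+1})-d_i(x_k)\big)\le\lambda c_i\la u_i^k,s_k\ra\le-c_i^2+|c_i|\sum_{j\ne i}|c_j|\le0.\qquad\square$$

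Now let $C\subset\R^2$ be nonempty, closed and convex. If $\bd C$ has more than one point, it consists of one or two convex curves, possibly straight. Their unit tangent exists and is continuous outside a countable set of \emph{corners}. A compact connected set $L\subset\bd C$ with more than one point is an arc or a closed curve. It coincides with $\bd C$ near each of its points other than its endpoints. We write $a^\perp$ for the rotation of $a\in\R^2$ by a right angle.

\begin{Lemma}\label{dist}
Let $d=d(\cdot;C)$, and let $U$ be an open disc whose closure misses $C$.\\[1ex]
{\rm (i)} The gradient $\nabla d$ is Lipschitz on $U$. For $y\in U$, it is constant on the chord of $U$ through $y$ with direction $\nabla d(y)$. If $\nabla d(x)=\nabla d(y)$, then $d$ is affine on $[x,y]$.\\[1ex]
{\rm (ii)} For almost every unit vector $a$ there is $\mu>0$ such that, for all $x,y\in U$ with $\nabla d(y)=a$,
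$$d(x)\ge d(y)+\la a,x-y\ra+\mu\la a^\perp,x-y\ra^2.$$
\end{Lemma}
{\bf Proof.} Assertion (i) follows from convexity and the formula for $\nabla d$. For (ii), intersect $C$ with a large ball, which does not change $d$ on $U$. The support function $\sigma$ of $C$ is then Lipschitz. By Alexandrov's theorem and homogeneity, it has a second-order Taylor expansion at almost every unit vector $a$. For such $a$, the point $w=\nabla\sigma(a)$ is the only point of $C$ with outer normal $a$, so $y=w+d(y)a$. Also, for some $M>0$,
$$\sigma(a+ta^\perp)\le\la w,a+ta^\perp\ra+Mt^2\qquad(t\in\R).$$
Since $\|v\|d(x)\ge\la x,v\ra-\sigma(v)$ for all $v$, we obtain
$$(1+t^2/2)\,d(x)\ge d(y)+\la a,x-y\ra+t\la a^\perp,x-y\ra-Mt^2.$$
Optimizing in $t$ proves (ii) with $\mu=(4M+2\sup_Ud)^{-1}$. $\h$

\section{Convergence for at Most Three Sets in the Plane}

Suppose that a bounded DCA sequence does not converge. After deleting repeated terms we may assume that $s_k\ne0$ for all $k$. By Lemma \ref{descent}, $K$ is connected, has more than one point, and is missed by $\gamma$. For $n=1$ this is already absurd, since $\gamma$ must cross the interior of the interval $K$. For the rest of this section let $n=2$ and $m\le3$. We shall again reach a contradiction.

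\medskip
The first lemma shows that the constraint cannot undo the monotonicity in Lemma \ref{majority}.

\begin{Lemma}\label{dominant}
If $|c_1|\ge\sum_{i\ne1}|c_i|$, then $d_1$ is constant on $K$.
\end{Lemma}
{\bf Proof.} Let $T\subset K\cap\bd S$ be the compact, possibly empty, set of cluster points of those iterates which lie on $\bd S$. It is nowhere dense in $\bd S$. Indeed, a nonempty relatively open subset of $\bd S$ contained in $T$ would contain an iterate, whereas no iterate lies in $K$.

We claim that $d_1(T)$ is nowhere dense in $\R$. Cover $T\setminus C_1$ by countably many compact arcs of $\bd S$ that miss $C_1$. Parametrize one of them by arc length as $y(s)$, and let $\phi(s):=d_1(y(s))$. The function $\phi$ is Lipschitz. Outside a countable set $Z_0$, its derivative exists and is continuous. Let $Z_1$ be the closure of $\{s\notin Z_0\mid\phi'(s)=0\}$. Then $\phi'=0$ on $Z_1\setminus Z_0$, so the compact set $\phi(Z_1)$ has measure zero and is nowhere dense. Every $s\notin Z_0\cup Z_1$ lies inside an interval on which $\phi$ is strictly monotone, and there $\phi$ maps $y^{-1}(T)$ to a nowhere dense set. Consequently $d_1(T)$ is a countable union of nowhere dense sets. Being compact, it is nowhere dense by Baire's theorem.

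If $d_1(K)$ is a nondegenerate interval, choose in its interior a nondegenerate closed interval $J$ that misses $d_1(T)$. For large $k$, the inclusion $d_1(x_{k+1})\in J$ forces $x_{k+1}\in{\rm int}\,S$. Then $\nu^k=0$, and Lemma \ref{majority} applies. As $s_k\to0$, the sequence $d_1(x_k)$ can eventually cross the midpoint of $J$ in only one direction. But it has cluster values on both sides of $J$, a contradiction. $\h$

\medskip
The remaining arguments are local. A \emph{track} is a set $L$ with more than one point, given as the Hausdorff limit of arcs $\gamma_\ell:=\gamma([k_\ell,k'_\ell])$, where $k_\ell<k_\ell'$ are integers tending to infinity. A track is a compact connected subset of $K$, and $K$ itself is a track.

Given $z\in L$ and an open disc $U$ centered at $z$, we can \emph{refine the track at $z$}. Fix a small $r>0$. Follow $\gamma_\ell$ from a vertex close to $z$ until just before it leaves $z+r\B$; for large $\ell$ it does leave, in at least one of the two directions. A subsequence of these subarcs converges in the Hausdorff metric. This gives a new track, with $z\in L$, such that $L$ and all its arcs lie in $U$. The new track is contained in the old one. We keep the names $L,\gamma_\ell,U$, and each new disc is taken inside the previous one.

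\medskip
A \emph{model of order $r$} consists of a track, an open disc $U$ containing the track and its arcs, and a function $F={\rm const}+\sum_{i=1}^r\tilde c_i\tilde d_i$ with the following properties. The weights $\tilde c_i$ are nonzero, and the $\tilde d_i$ are distances to closed convex sets that miss $\overline U$. On the arcs $F=f$, and every step of the arcs satisfies \eqref{step} for the data $\tilde c_i,\tilde d_i$, with $\nu^k=0$. A model remains a model under refinement. Passing to the limit along the arcs gives
\begin{equation}\label{crit}
F=f^*\quad\mbox{and}\quad\nabla F=0\quad\mbox{on }L.
\end{equation}

\begin{Lemma}\label{model}
There is a model whose terms are indexed by a set $A\subset\{1,\dots,m\}$, such that $\tilde c_i=c_i$ and $\tilde d_i-d_i$ is constant on $L$ for each $i\in A$.
\end{Lemma}
{\bf Proof.} Start with any track, and let $C$ run through $S,C_1,\dots,C_m$. If $L\not\subset\bd C$, refine so that $\overline U$ misses $\bd C$. If $L\subset\bd C$, refine with a disc in which $L$ and $\bd C$ coincide. The new arcs then miss $\bd C$, because they miss $K$. In either case, after passing to a subsequence, all arcs lie in ${\rm int}\,C$ or all lie outside $C$.

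For $C=S$ the first alternative holds, so $\nu^k=0$ on the arcs. Targets that contain the arcs in their interior contribute nothing to $f$ or to \eqref{step}. Let $A$ index the other targets, and let $A_0:=\{i\in A\mid L\subset\bd C_i\}$. For $i\in A\setminus A_0$ the set $C_i$ misses $\overline U$. So we are done if $A_0=\emptyset$.

Otherwise choose $z\in L$ which is neither an endpoint nor a corner. In suitable Cartesian coordinates there is an open rectangle $V\subset U$ around $z$ in which $L$ and all the sets $\bd C_i$, $i\in A_0$, coincide with the graph $\Gamma$ of a function. Refine at $z$. After passing to a subsequence and possibly reflecting, the arcs lie in the part $V^+$ of $V$ above $\Gamma$. The connected set $V^+$ misses $C_i$ for $i\in A_0$, so $\Gamma$ is a concave graph. If the new disc is small enough, then
$$d_i=d(\cdot;\Gamma)\quad\mbox{on }U\cap V^+\qquad(i\in A_0).$$
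The new track $L$ is a subarc of $\Gamma$. Let $\mathbf n(y)$ be the upward unit normal at a point $y\in L$ that is not a corner. Passing to the limit in \eqref{step} gives
\begin{equation}\label{normal}
\kappa\,\mathbf n(y)+\sum_{i\in A\setminus A_0}c_i\nabla d_i(y)=0,\qquad\kappa:=\sum_{i\in A_0}c_i.
\end{equation}
If $\kappa=0$, then $|A_0|\ge2$ and $|A\setminus A_0|\le1$, so \eqref{normal} forces $A=A_0$. Then $f=0$ on the arcs, contrary to strict descent. Hence $\kappa\ne0$, and \eqref{normal} shows that $\mathbf n$ extends to a Lipschitz function on $L$.

Parametrize $L$ by arc length as $y(s)$, write $\mathbf n(s)$ for its normal, and choose $\rho>0$ with $\rho\,{\rm Lip}(\mathbf n)<1$. The derivative of $y_\rho:=y-\rho\mathbf n$ is almost everywhere a positive multiple of $y'$. By concavity, $(s-s_0)\la\mathbf n(s_0),y'(s)\ra\le0$. Integration gives $\la\mathbf n(s_0),y_\rho(s)-y_\rho(s_0)\ra\le0$ for all $s,s_0$. Thus $\mathbf n(s)$ is an outer normal at $y_\rho(s)$ to the convex hull $\tilde C$ of the curve $y_\rho$, and
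$$d\big(y(s)+t\mathbf n(s);\tilde C\big)=t+\rho\qquad(t\ge0).$$
Refine once more at an inner point of the arc $L$, with a sufficiently small disc. Then $\overline U$ misses $\tilde C$, and $d(\cdot;\tilde C)=d_i+\rho$ on $U\cap V^+$ for $i\in A_0$. Replacing each of these $C_i$ by $\tilde C$ produces the model. $\h$

\medskip
In the next three lemmas we drop the tildes, so $c_i$ and $d_i$ refer to the model at hand.

\begin{Lemma}\label{collinear}
If a model satisfies $|c_1|=\sum_{i\ne1}|c_i|$, then $d_1$ is not constant on $L$.
\end{Lemma}
{\bf Proof.} By \eqref{crit} and the case of equality in the triangle inequality, the vectors $\nabla d_i(y)$ are parallel to each other at every $y\in L$. Suppose that $d_1=\rho$ on $L$. Then $\rho>0$, and $L$ lies in the boundary $\{d_1=\rho\}$ of a convex set. So $L$ coincides with this curve near some $z\in L$. For $x$ near $z$, the point $y=x+(\rho-d_1(x))\nabla d_1(x)$ therefore belongs to $L$, and $x-y$ is parallel to every $\nabla d_i(y)$. Lemma \ref{dist}(i) gives $\nabla F(x)=\nabla F(y)=0$. Thus $F=f^*$ near $z$. This is impossible, since the arcs approach $z$ and $F>f^*$ on them. $\h$

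\begin{Lemma}\label{two}
There is no model of order at most two.
\end{Lemma}
{\bf Proof.} Order zero contradicts strict descent, and order one contradicts \eqref{crit}. For order two, \eqref{crit} gives $|c_1|=|c_2|$. By Lemma \ref{majority}, both $c_1d_1(x_k)$ and $c_2d_2(x_k)$ are nonincreasing for $k_\ell\le k\le k'_\ell$. Their sum decreases in total by at most $f(x_{k_\ell})-f^*$, which tends to zero. Hence $d_1$ is constant on $L$, contrary to Lemma \ref{collinear}. $\h$

\begin{Lemma}\label{three}
There is no model of order three in which $|c_1|,|c_2|,|c_3|$ satisfy the strict triangle inequalities.
\end{Lemma}
{\bf Proof.} Number the terms so that $c_1c_2>0$. By \eqref{crit}, at each point of $L$ the vectors $c_i\nabla d_i$ form a nondegenerate triangle with the given side lengths. Since $L$ is connected, there are fixed rotations $R_1,R_2$ with $\nabla d_i=R_i\nabla d_3$ on $L$. The three gradients are pairwise linearly independent there. Write $\nabla d_3=(\cos\theta,\sin\theta)$, where $\theta$ is a Lipschitz function on $U$.

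\smallskip
\emph{Case 1: $\theta$ is constant on $L$.} Each $\nabla d_i$ then has a constant value $a_i$ on $L$. For $i=1,2,3$ in turn, consider $\pi_i(x):=\la a_i^\perp,x\ra$. By Lemma \ref{dist}(i), $\nabla d_i(x)=a_i$ whenever $x\in U$ and $\pi_i(x)\in\pi_i(L)$. If $\pi_i$ is not constant on $L$, refine at a point where it takes an interior value of the interval $\pi_i(L)$. We may then assume that $d_i$ is affine on $U$.

Two of the functions $\pi_i$ cannot both be constant on a track. So at the end two terms of $F$ are affine on $U$. Their sum has a nonzero gradient, and hence equals on $U$ a positive multiple of the distance to a remote half-plane, up to a constant. This is a model of order two, contrary to Lemma \ref{two}.

\smallskip
\emph{Case 2: $\theta(L)$ is a nondegenerate interval.} Let $J$ be a nondegenerate compact interval in its interior. Then $J\subset\theta(\gamma_\ell)$ for large $\ell$. For $x\in U$ with $\theta(x)\in J$, choose $y\in L$ with $\theta(y)=\theta(x)$. The function $d_3$ is affine on $[y,x]$, so \eqref{crit} gives
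\begin{equation}\label{fiber}
F(x)-f^*=\sum_{i=1}^2c_i\big[d_i(x)-d_i(y)-\la\nabla d_i(y),x-y\ra\big].
\end{equation}
If $c_1,c_2<0$, then $F(x)\le f^*$. This is a contradiction, since the arcs contain such points $x$.

Let $c_1,c_2>0$. Apply Lemma \ref{dist}(ii) to $d_1$ and $d_2$ in \eqref{fiber}, and use the independence of their gradients. For almost every value $\theta(x)\in J$ we get $F(x)-f^*\ge\mu\|x-y\|^2$, with $\mu>0$ depending only on that value. Hence one constant $\mu$ serves for all values in a set $E\subset J$ of positive outer measure. Since $F$ is convex on $[y,x]$, we also have $F(x)-f^*\le\|\nabla F(x)\|\,\|x-y\|$. Therefore
\begin{equation}\label{loj}
\|\nabla F(x)\|^2\ge\mu\,(F(x)-f^*)\qquad\mbox{whenever }x\in U,\ \theta(x)\in E.
\end{equation}

We now apply \L ojasiewicz's length estimate (see \cite{AMA}) to the part of the path where this inequality holds. Let $\Lambda$ bound both ${\rm Lip}(\theta)$ and $\sum_i|c_i|\,{\rm Lip}(\nabla d_i)$ on $U$. Put $e(t):=f(\gamma(t))-f^*>0$. On a step $k<t<k+1$ of an arc, \eqref{step} and \eqref{desc} give
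$$\|\nabla F(\gamma(t))\|\le(\lambda+\Lambda)\|s_k\|,\qquad e'(t)\le-\lambda\|s_k\|^2.$$
Let $T_\ell$ be the closed set of $t\in[k_\ell,k_\ell']$ with $\|\nabla F(\gamma(t))\|^2\ge\mu e(t)$. At its noninteger points,
$$-\frac{d}{dt}\sqrt{e(t)}\ge\frac{\lambda\sqrt\mu}{2(\lambda+\Lambda)}\,\|\gamma'(t)\|.$$
Since $e$ is decreasing, the measure of $\theta(\gamma(T_\ell))$ is at most
$$\Lambda\int_{T_\ell}\|\gamma'(t)\|\,dt\le\frac{2\Lambda(\lambda+\Lambda)}{\lambda\sqrt\mu}\sqrt{e(k_\ell)}\longrightarrow0.$$
But $\theta(\gamma(T_\ell))$ contains $E$ for large $\ell$, by \eqref{loj}. This is again a contradiction. $\h$

\medskip
\noindent{\bf Proof of Theorem \ref{main}(i).} The case $n=1$ was settled at the start of the section. For $n=2$, take the model of Lemma \ref{model}. By Lemma \ref{two} it has order three, so $m=3$ and it carries all the original weights. Their absolute values satisfy the triangle inequalities by \eqref{crit}. By Lemma \ref{three} one of these is an equality, say $|c_1|=|c_2|+|c_3|$. Lemma \ref{collinear} then shows that the original function $d_1$ is not constant on $L\subset K$, contrary to Lemma \ref{dominant}. So the sequence converges, and its limit is critical by Lemma \ref{descent}. $\h$

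\begin{Remark}{\rm The Kurdyka--\L ojasiewicz property can fail in this setting even for smooth data. Let $f(x)=\|x\|-d(x;\Theta)$, where $\Theta\subset\R^2$ is a smooth perturbation of the unit disc with support function $h(\vartheta)=1+\ve e^{-1/\vartheta^2}\sin^2(1/\vartheta)$ near the angle $\vartheta=0$. Outside $\Theta$, each ray from the origin whose angle satisfies $h'(\vartheta)=0$ consists of critical points with value $h(\vartheta)$. So every neighborhood of $(2,0)$ contains critical points whose values are greater than, and arbitrarily close to, $f(2,0)=1$.}
\end{Remark}

\section{Divergence for Four Sets in the Plane}

\begin{Theorem}\label{four}
Let $(p,q)$ be $(2,2)$, $(3,1)$ or $(1,3)$. There is a planar instance of \eqref{P} with $S=[-3,3]\times[-\delta,\delta]$, $\delta>0$, and pairwise disjoint compact targets missing $S$, such that:\\[1ex]
{\rm (i)} $f$ is $C^\infty$ near $S$, and the solution set and the critical point set both equal $[-3,3]\times\{0\}$;\\[1ex]
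{\rm (ii)} for every $\lambda>0$ and every $x_0\in S$ that is not a solution, the set of cluster points of the DCA sequence is $[-2,2]\times\{0\}$.
\end{Theorem}

The four targets will have the horizontal axis as a common normal line, and very flat boundaries where they meet it. The first-order effects of their slopes cancel. The second-order effects create a valley that runs from side to side infinitely often as it approaches the axis.

\medskip
\noindent{\bf Proof.} Write $x=(\xi,\eta)$, and put $t:=1/\eta$ for $\eta>0$. Primes denote derivatives in $\eta$. The symbol $O_j$ stands for a quantity bounded by $Ct^Ce^{-jt}$ for large $t$, with a constant $C$ independent of $\xi\in[-3,3]$.

\smallskip
\emph{Step 1: the data.} Let $b:=\frac14\sin t$. Choose the weights $c_i$, the signs $\epsilon_i$ and the functions $M_i(t)$ from the table.
$$
\begin{array}{c|c|c|c}
(p,q)&(c_i)&(\epsilon_i)&(M_i)\\ \hline
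(2,2)&(1,1,-1,-1)&(1,-1,1,-1)&(2+b,\ 2-b,\ 2,\ 2)\\[2pt]
(3,1)&(1,1,2,-2)&(1,-1,1,1)&(\frac72+b,\ \frac12-b,\ \frac12,\ \frac52)\\[2pt]
(1,3)&(-1,-1,-2,2)&(1,-1,1,1)&(\frac72-b,\ \frac12+b,\ \frac12,\ \frac52)
\end{array}
$$
In each row the functions $m_i(\eta):=e^{-t}M_i(t)$ satisfy
\begin{equation}\label{cancel}
\sum_ic_i\epsilon_i=0,\qquad\sum_ic_im_i=0,\qquad\sum_ic_i\epsilon_im_i^2=2e^{-2t}\sin t.
\end{equation}
Moreover $m_i'\ge(\frac12-\frac{\sqrt2}4)t^2e^{-t}$.

Let $w(t):=\cos t-2\sin t$. Define the \emph{windows} $I_j:=[0.1,0.2]+j\pi$ and their midpoints $\tau_j:=0.15+j\pi$. On $I_j$ we have $(-1)^jw\ge\frac12$ and $(-1)^j\sin t\ge0.09$. Choose a $\pi$-periodic $C^\infty$ function $R$ which equals $8$ outside $[0.11,0.19]+\pi\Z$ and satisfies $R\ge-2|w|$, with equality at the points $\tau_j$. For $|\xi|\le3$, the function $H(\xi,t):=R(t)+\xi w(t)$ satisfies
\begin{align}
H&\ge1&&\mbox{if }t\notin[0.11,0.19]+\pi\Z,\label{H1}\\
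H&\ge\big((-1)^j\xi-2\big)|w(t)|&&\mbox{if }t\in I_j,\mbox{ with equality at }t=\tau_j.\label{H2}
\end{align}

Put $D_i:=2i+2$ and
$$\sigma_i:=m_i+D_im_im_i'+\rho_i,\qquad\rho_1:=c_1^{-1}t^2e^{-2t}R(t),\quad\rho_2=\rho_3=\rho_4:=0.$$
Extend $\sigma_i$ to an odd function. It is $C^\infty$, and each of its derivatives is $O_1$. Since $\sigma_i'=m_i'+O_2$, there is $\delta_0>0$ such that $\phi_i(\eta):=\int_0^\eta\sigma_i$ is even, convex and less than $1$ on $[-\delta_0,\delta_0]$. The targets are
$$C_i:=\{(\xi,\eta)\mid |\eta|\le\delta_0,\ -D_i-1\le\epsilon_i\xi\le-D_i-\phi_i(\eta)\}.$$
They are compact, convex and pairwise disjoint, and they miss the strip $|\xi|<4$.

\smallskip
\emph{Step 2: the gradient of $f$.} For $|\xi|<4$ and $|\eta|<\delta_0$, the equation
$$\eta=\zeta+\big(\epsilon_i\xi+D_i+\phi_i(\zeta)\big)\sigma_i(\zeta)$$
has a unique solution $\zeta$ between $0$ and $\eta$. It depends smoothly on $(\xi,\eta)$, because the right side has $\zeta$-derivative at least $1$. The projection of $(\xi,\eta)$ onto $C_i$ is $(-\epsilon_i(D_i+\phi_i(\zeta)),\zeta)$, and
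$$\nabla d_i(\xi,\eta)=\frac{(\epsilon_i,\sigma_i(\zeta))}{\sqrt{1+\sigma_i(\zeta)^2}}.$$
Thus $d_i$ is $C^\infty$ in this region. For $\eta>0$ we have $\nabla^2d_i=O_1$ and $\eta-\zeta=O_1$. The equation for $\zeta$ then gives $\eta-\zeta=(\epsilon_i\xi+D_i)m_i+O_2$, where $m_i$ is evaluated at $\eta$. By Taylor's formula,
$$\sigma_i(\zeta)=\sigma_i(\eta)-(\epsilon_i\xi+D_i)m_im_i'+O_3=m_i-\epsilon_i\xi m_im_i'+\rho_i+O_3.$$
It follows that
$$\partial_\xi d_i=\epsilon_i(1-m_i^2/2)+O_3,\qquad\partial_\eta d_i=m_i-\epsilon_i\xi m_im_i'+\rho_i+O_3.$$
Sum these with the weights $c_i$, using \eqref{cancel} and $(e^{-2t}\sin t)'=-t^2e^{-2t}w(t)$. We obtain
\begin{equation}\label{grad}
\partial_\xi f=-e^{-2t}\sin t+O_3,\qquad\partial_\eta f=t^2e^{-2t}H(\xi,t)+O_3.
\end{equation}

\smallskip
\emph{Step 3: proof of {\rm (i)}.} Take $\delta<\delta_0$ small, and let $(\xi,\eta)\in S$ with $\eta>0$. If $t$ lies in no window, then $(0,-1)$ is a feasible descent direction by \eqref{H1} and \eqref{grad}. If $t\in I_j$, then $((-1)^j,0)$ is a descent direction. It is feasible unless $(-1)^j\xi=3$, and in that case $(0,-1)$ is a descent direction by \eqref{H2}. As $f$ is even in $\eta$, all critical points lie on the axis $\eta=0$. There $\nabla f=\sum_ic_i(\epsilon_i,0)=0$, so $f$ is constant on this part of the axis. The minimum of $f$ over $S$ is attained at a critical point, and (i) follows.

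\smallskip
\emph{Step 4: the iterates oscillate.} Write $x_k=(\xi_k,\eta_k)$. By symmetry assume $\eta_0>0$. If $\eta_k>0$, then $x_k$ is not critical, so $s_k\ne0$. The step cannot end on the axis, by \eqref{endpoint}. It cannot cross the axis, where $f$ is minimal, by \eqref{desc}. Hence $\eta_k>0$ for all $k$. Since cluster points are critical, $t_k:=1/\eta_k\to\infty$.

By \eqref{endpoint} and \eqref{grad}, $s_k=O_2$ at $t=t_k$. So $t_{k+1}-t_k\to0$. Since $\nabla^2d_i=O_1$, relation \eqref{step} becomes $x_{k+1}=P(x_k-\lambda^{-1}\nabla f(x_k)+O_3;S)$. For large $k$ this means
\begin{align}
\eta_{k+1}&=\eta_k-\lambda^{-1}t_k^2e^{-2t_k}\big(H(\xi_k,t_k)+o(1)\big),\label{eta}\\
\xi_{k+1}&=P\big(\xi_k+\lambda^{-1}e^{-2t_k}(\sin t_k+o(1));[-3,3]\big).\label{xi}
\end{align}
At any step with $t_k<\tau_j\le t_{k+1}$, formula \eqref{eta} requires $H(\xi_k,t_k)\ge-o(1)$. By the equality in \eqref{H2},
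\begin{equation}\label{gate}
(-1)^j\xi_k\ge2-o(1)\qquad\mbox{whenever }t_k<\tau_j\le t_{k+1}.
\end{equation}
Such a step exists for every large $j$. As $K$ is connected, it contains $[-2,2]\times\{0\}$.

\smallskip
\emph{Step 5: there are no other cluster points.} Fix $0<\ve<1$. Consider a maximal run of consecutive indices with $\xi_k\ge2+\ve$, starting at a large index $k_1$. By \eqref{gate} the run is finite, and during it $t_k$ does not pass upward through any $\tau_j$ with $j$ odd. Also $\xi_{k_1}\le2+\ve+o(1)$.

If $t_k$ lies in an odd window, then $\xi_{k+1}<\xi_k$ by \eqref{xi}. Otherwise $H(\xi_k,t_k)\ge\ve/2$, so the step increases $t$ and decreases $\xi+\eta$, by \eqref{eta} and \eqref{xi}. By \eqref{H1}, $t$ also increases near both ends of every window. Since the increments of $t$ are small, an odd window can be entered only at its left end and left only at its right end. The run cannot do both in the same window, for it would pass $\tau_j$.

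The run thus consists of at most three phases: in an odd window, outside the odd windows, and in the next odd window. Therefore $\xi_k\le\xi_{k_1}+\sup_{i\ge k_1}\eta_i$ throughout the run. This proves $\limsup\xi_k\le2+\ve$. The same argument with even windows applies to $-\xi_k$, and (ii) follows. $\h$

\section{Divergence for Two Sets in Space}

We now take $n=3$, $p=q=1$ and $\Omega_1=\{0\}$, with unit weights. Let $\Sigma$ be the unit sphere, parametrized by the height $z\in[-1,1]$ and the longitude $\ph$. Let $Z\subset\Sigma$ be the circle $z=\frac12$.

\begin{Theorem}\label{space}
There is a convex body $\Theta\subset\R^3$ with $C^\infty$ boundary of positive curvature, satisfying $\B\subset\Theta\subset\frac54\B$, for which the problem
$$\min\{f(x):=\|x\|-d(x;\Theta)\mid x\in\R^3\}$$
has the following property. Let $\lambda>0$, and let $x_0\notin\Theta$ lie neither on the cone generated by $Z$ nor on the vertical axis. Then the DCA sequence is bounded, and its set of cluster points is a circle $rZ$ with $r>1$.
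\end{Theorem}
{\bf Proof.} \emph{Step 1: the body.} Choose a $C^\infty$ function $\chi:[-1,1]\to[0,1]$ which equals $1$ near $\frac12$ and $0$ near $\pm1$. Fix $M>9\max|\chi'|$. On $\Sigma\setminus Z$ put
$$t:=\frac M{|z-\frac12|},\qquad\omega:=t-\ph,\qquad\psi:=e^{-t}\Big(\frac54+\chi(z)\sin\omega\Big),$$
and let $\psi:=0$ on $Z$. Then $\psi$ is $C^\infty$ on $\Sigma$ and positive off $Z$, and all its derivatives vanish on $Z$. Both poles are local maximizers of $\psi$. Away from $Z$ and the poles, with $t'=dt/dz$,
$$\partial_\ph\psi=-e^{-t}\chi\cos\omega,\qquad\partial_z\psi=e^{-t}\Big[-t'\Big(\frac54+\chi\sin\omega-\chi\cos\omega\Big)+\chi'\sin\omega\Big].$$
Since $|t'|\ge4M/9$, the equality $\partial_\ph\psi=0$ implies $|\partial_z\psi|\ge e^{-t}(M/9-|\chi'|)>0$. So the spherical gradient $\nabla\psi$ vanishes only on $Z$ and at the poles.

For small $\ve>0$, the positively homogeneous extension of $h:=1+\ve\psi$ has, at every $u\in\Sigma$, a Hessian which is positive definite on the tangent plane. It is therefore the support function of a convex body $\Theta$ with $C^\infty$ boundary of positive curvature. The boundary point with outer normal $u$ is $h(u)u+\ve\nabla\psi(u)$; see \cite[Section 2.5]{Sch}. Taking $\ve\le1/9$ ensures $\B\subset\Theta\subset\frac54\B$.

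For $x\notin\Theta$, put $u:=\nabla d(x;\Theta)$ and $v:=x/\|x\|$. Then
\begin{equation}\label{uv}
\nabla f(x)=v-u,\qquad x=\la x,u\ra u+\ve\nabla\psi(u).
\end{equation}
Moreover $d(x;\Theta)=\la x,u\ra-h(u)\ge\|x\|-h(v)$, whence
\begin{equation}\label{sandwich}
1\le h(u)+\|x\|\big(1-\la u,v\ra\big)=f(x)\le h(v).
\end{equation}
By \eqref{uv}, at a critical point outside $\Theta$ we have $u=v$, and this vector is a pole or belongs to $Z$.

\smallskip
\emph{Step 2: the iterates approach a circle.} By Lemma \ref{majority}, $r_k:=\|x_k\|$ is nonincreasing and $d(x_k;\Theta)$ is nondecreasing. Thus the sequence is bounded and stays away from $\Theta$, and $r_k\to r>1$. Let $u_k,v_k$ be the vectors associated with $x_k$. The point $x_0$ is not critical, so \eqref{endpoint} shows by induction that $s_k\ne0$ for all $k$. Hence \eqref{sandwich} gives
$$h(v_k)\ge f(x_k)>f^*\ge1.$$
In particular $v_k\notin Z$. If some cluster point had a pole $v$ as its direction, then $f^*=h(v)$ by \eqref{sandwich}. This would give $h(v_k)>h(v)$ for points $v_k$ arbitrarily close to the local maximizer $v$, which is impossible. Therefore $K\subset rZ$.

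\smallskip
\emph{Step 3: the iterates wind around it.} Let $e_k:=u_k-v_k=-\nabla f(x_k)$, which tends to zero. Since $\la u_k,v_k\ra=1-\|e_k\|^2/2$, formula \eqref{uv} gives
$$\ve\nabla\psi(u_k)=-r_ke_k+O(\|e_k\|^2).$$
The derivative of $\nabla\psi$ vanishes on $Z$, so $\nabla\psi(u_k)=\nabla\psi(v_k)+o(\|e_k\|)$. On the other hand, \eqref{step} reads
$$(1+\lambda r_{k+1})v_{k+1}=(1+\lambda r_k)v_k+e_k.$$
As $\la e_k,v_k\ra=-\|e_k\|^2/2$, normalization gives $v_{k+1}-v_k=e_k/(1+\lambda r_k)+O(\|e_k\|^2)$. Combining these relations, we get
\begin{equation}\label{sphere}
v_{k+1}-v_k=-\tau\nabla\psi(v_k)+o(\|\nabla\psi(v_k)\|),\qquad\tau:=\frac\ve{r(1+\lambda r)}>0.
\end{equation}

For large $k$, let $z_k,\ph_k,t_k,\omega_k$ be the values of $z,\ph,t,\omega$ at $v_k$, with real longitudes chosen so that $\ph_{k+1}-\ph_k\to0$. Then $t_k\to\infty$. Near $Z$ we have $\chi=1$, $|t'|=t^2/M$ and $\|\nabla\psi\|=O(t^2e^{-t})$. The vertical component of $\nabla\psi$ is $(1-z^2)\partial_z\psi$. So \eqref{sphere} yields $\ph_{k+1}-\ph_k=O(t_k^2e^{-t_k})$ and
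$$z_{k+1}-z_k=\frac{3\tau}4\,t'(z_k)\,e^{-t_k}\Big(\frac54+\sin\omega_k-\cos\omega_k+o(1)\Big).$$
This increment is $o(|z_k-\frac12|)$. Hence $t_{k+1}-t_k=(1+o(1))\,t'(z_k)(z_{k+1}-z_k)$, and
$$\omega_{k+1}-\omega_k=\frac{3\tau}{4M^2}\,t_k^4e^{-t_k}\Big(\frac54+\sin\omega_k-\cos\omega_k+o(1)\Big).$$
These increments tend to zero. Since $\frac54<\sqrt2$, for large $k$ they are negative whenever $\omega_k$ lies within a fixed small distance of $-\frac\pi4+2\pi\Z$. Therefore $\{\omega_k\}$ is bounded above, and $\ph_k=t_k-\omega_k\to\infty$. As $\ph_{k+1}-\ph_k\to0$, every point of $rZ$ is a cluster point. $\h$

\medskip
By \eqref{sandwich}, the cluster points in Theorem \ref{space} are local solutions with value $1$. They are not global solutions, since $f(0)=0$.

\medskip
\noindent{\bf Proof of Theorem \ref{main}(ii).} For the three planar cases with $p+q=4$, use Theorem \ref{four} with $W:=(-3,3)\times(0,\delta)$. A tail of each of these sequences lies in ${\rm int}\,S$. It satisfies \eqref{step} with $\nu^k=0$, so it is also a DCA sequence for the unconstrained problem.

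For $(n,p,q)=(3,1,1)$, take the targets of Theorem \ref{space}. Let $S$ be the part of $5\B$ at height at least $\frac32$. It misses both targets, and $f$ is $C^\infty$ near it. On the compact set
$$Y:=\{x\mid\|x\|\le5,\ d(x;\Theta)\ge5/2\}$$
we have $f\ge1$ by \eqref{sandwich}. Equality forces $u=v\in Z$ and $\|x\|\ge\frac72$, so that $x$ has height at least $\frac74$. Hence, for some $\kappa>0$, all points of $Y$ with $f\le1+\kappa$ have height greater than $\frac32$. The open set
$$W_0:=\{x\mid\|x\|<5,\ d(x;\Theta)>5/2,\ f(x)<1+\kappa\}$$
thus lies in $S$, and it contains $4Z$. By Lemmas \ref{descent} and \ref{majority}, it is invariant under the unconstrained iteration for every $\lambda>0$. So the constrained and unconstrained sequences starting in $W_0$ coincide. Remove the cone and the vertical axis from $W_0$ to obtain $W$.

For $n>3$, multiply both targets by $[-1,1]^{n-3}$, the set $S$ by $[-\frac12,\frac12]^{n-3}$, and $W$ by $(-\frac12,\frac12)^{n-3}$. The added coordinates remain constant along the iteration. Finally, $p$ or $q$ can be increased by repeating a target and splitting its weight, which changes neither $f$ nor the sequences above. Every triple $(n,p,q)$ not covered by part (i) is obtained in this way. $\h$

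\end{document}
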